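# The Optimal Computational Trade-Off of Warm-Started Inexact Proximal Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many inner iterations a proximal-gradient method needs when the proximity operator is computed by a black-box, linearly convergent solver that is warm-started from its previous state. The usual analyses of accelerated methods spend of order $\log k$ inner iterations on each of $k$ outer iterations, while implementations often use a constant number. We show that with $k$ outer iterations, and $l$ inner iterations on average, the best worst-case error over all methods is, up to absolute constants,
$$\frac{LR^2}{k^2}\;2^{\Theta\left((\log^*k-\log^*l)_+\right)},$$
where $\log^*$ is the iterated logarithm. Hence $\log\log k$ inner iterations, or any fixed iterate of the logarithm, preserve the optimal rate $O(1/k^2)$, and no constant number does. The upper bound is attained by a deterministic method with a fixed multi-scale schedule. The lower bound holds for all adaptive and randomized methods. The same result holds for smooth minimization with gradients computed by a warm-started inner loop.

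## 1 Introduction

Many problems in statistical learning and imaging take the composite form
$$\min_x\; f(x):=g(x)+h(x),\tag{1}$$
with $g$ smooth and convex, and $h$ convex. Accelerated proximal-gradient methods solve (1) at the rate $O(1/k^2)$ [4]. Each iteration applies the proximity operator of $h$. When that operator has no closed form, it is approximated by an inner loop, and the user must divide the computational effort between two loops.

Machart, Anthoine and Baldassarre [11] turned this choice into an optimization problem. Starting from the error bounds of Schmidt, Le Roux and Bach [16], they sought the cheapest numbers of inner and outer iterations that guarantee a given accuracy. They also pointed out two limits of their analysis. It optimizes an upper bound for a given method, which may be far from the best achievable error. It also leaves out *warm starts*, in which each inner loop resumes where the previous one stopped.

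Later work has refined the allocation of accuracy when the price of a call depends on the requested precision [14, 17]. For accelerated methods with linearly convergent inner loops, the standard total cost for accuracy $\rho$ is $O(\rho^{-1/2}\log(1/\rho))$. Such logarithmic factors appear, under various assumptions, in [10, 16, 20]. Without acceleration, warm starts are known to allow a fixed number of inner iterations in several settings [2, 7]. With acceleration, the logarithm has been removed in special situations, for instance when the inner solver can be restarted at any primal point [6], or when $h$ encodes affine constraints [15]. To our knowledge, it was not known whether the logarithm is needed for a general warm-started solver.

We answer this question with upper and lower bounds that hold for every inner budget. The logarithm can be replaced by any fixed iterate of the logarithm, and it cannot be removed. For fixed unit costs, the smallest total cost of reaching accuracy $\rho$ is of order
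$$N\cdot2^{\Theta(\log^*N)},\qquad N=\sqrt{LR^2/\rho}.$$

Section 2 recalls the setting and the origin of the logarithm. Section 3 defines the warm-start model and the minimax problem. Section 4 states the results, describes the method and discusses the scope of the bounds. Complete proofs are in the appendix.

## 2 Setting

### 2.1 Inexact Proximal Methods

Throughout, $g:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and $h$ is proper, closed and convex. Problem (1) has a minimizer $x^*$, with value $f^*$, and we know a point $x_0$ with $\|x_0-x^*\|\le R$. We write
$$P(z)=\operatorname*{argmin}_x\ \tfrac L2\|x-z\|^2+h(x)$$
and call $z$ the *centre* of this subproblem. A proximal-gradient step from $y$ evaluates $P$ at the centre $y-\nabla g(y)/L$.

### 2.2 Convergence Rates

Suppose that the $i$-th subproblem is solved with objective error $\epsilon_i$. The usual accelerated method then satisfies [16, Proposition 2]
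$$f(x_k)-f^*\le\frac{2L}{(k+1)^2}\Bigg(R+2\sum_{i=1}^k i\sqrt{\frac{2\epsilon_i}L}+\sqrt{\sum_{i=1}^k\frac{2i^2\epsilon_i}L}\Bigg)^2.\tag{2}$$
Related bounds for other error criteria are given in [18].

### 2.3 Approximation Trade-off

To obtain $O(LR^2/k^2)$ from (2), most proximal points must be computed to within a distance $O(R/k^2)$. However, a method that travels a distance $R$ in $k$ steps moves by about $R/k$ per step. The previous answer can therefore be too inaccurate by a factor $k$, and a linearly convergent solver needs of order $\log k$ iterations to recover that factor. Warm starting alone does not remove the logarithm from this calculation.

## 3 Defining the Problem

### 3.1 The Computational Cost

The $t$-th *outer iteration* is a call to the inner solver. The method chooses a centre $z_t$ and a number $l_t\ge1$ of inner iterations, and receives an approximation $\tilde p_t$ of $P(z_t)$. A method that makes $k$ calls may also evaluate $g$ and $\nabla g$ at $k$ points of its choice. As in [11], its cost is
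$$C_{\rm in}\sum_{t=1}^k l_t+kC_{\rm out},\qquad C_{\rm in},C_{\rm out}>0.\tag{3}$$

### 3.2 Parameterizing the Error under Warm Starts

An inner solver keeps a state $\omega$, such as a vector of dual variables, in some metric space. Suppose that each centre $z$ has a target state $\omega^*(z)$ with the following properties.

1. One iteration at $z$ multiplies $\operatorname{dist}(\omega,\omega^*(z))$ by at most $1-\gamma$.
2. The map $\omega^*$ is $\kappa$-Lipschitz, with $\kappa\ge1$.
3. The answer read from $\omega$ is within $\operatorname{dist}(\omega,\omega^*(z))$ of $P(z)$.

For example, let $h=\psi\circ B$, where $B$ has full row rank and condition number $\kappa_B$. Proximal-gradient iterations on the dual subproblem have these properties, with $\gamma=\kappa_B^{-2}$ and $\kappa=\kappa_B$.

We count $\lceil\gamma^{-1}\ln(2\kappa)\rceil$ iterations of such a solver as one *inner iteration*. The triangle inequality then gives
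$$\|\tilde p_t-P(z_t)\|\le e_t,\qquad e_t=2^{-l_t}\big(e_{t-1}+\|z_t-z_{t-1}\|\big).\tag{4}$$
This is our only assumption on the solver. We call $e_t$ the *error level*.

The solver starts at the centre $z_0=x_0-\nabla g(x_0)/L$, with an answer $\tilde p_0$ at error level $e_0=R$. The cost of this first cold start is paid once and is not counted.

### 3.3 Towards a Minimax Trade-off

Let $k,l\ge1$ be integers. A *$(k,l)$-method* makes at most $k$ outer iterations and at most $kl$ inner iterations in total. Its choices may be adaptive and randomized. It returns a centre $\hat z$, and its error is $f(P(\hat z))-f^*$. We measure the error at $P(\hat z)$, the limit of the inner loop, because $h$ may be infinite at an approximate answer.

Let $\mathcal E(k,l)$ be the infimum, over $(k,l)$-methods, of the worst-case expected error. The worst case ranges over all dimensions, all problems as in Section 2.1, and all solvers satisfying (4). Our aim is to determine $\mathcal E(k,l)$.

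## 4 Results

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(i+1)=2^{\operatorname{tow}(i)}$. Define
$$\log^*x=\min\{i\ge0:\operatorname{tow}(i)\ge x\},\qquad \nu(k,l)=\max\{0,\ \log^*k-\log^*l\}.$$

### 4.1 Optimal Strategies

**Theorem 1 (Minimax trade-off).** *For all $k,l\ge1$, with $\nu=\nu(k,l)$,*
$$2^{\nu/71-9}\,\frac{LR^2}{k^2}\ \le\ \mathcal E(k,l)\ \le\ 2^{20\nu+43}\,\frac{LR^2}{k^2}.$$

The theorem follows from the next two propositions.

#### The upper bound

**Proposition 1.** *Let $n\ge4$ be a power of two, let $l\ge1$, and put $K=2^{10\nu(n,l)+20}\,n$. Algorithm 1 is a deterministic $(K,l)$-method whose error is at most $LR^2/n^2$.*

To describe the method, divide $f$ by $L$, so that $L=1$. Define the scales
$$n_0=4,\qquad n_{j+1}=\min\{n,\,2^{l n_j}\},\qquad \mu_j=n_j^{-2},$$
stopping at the first index $J$ with $n_J=n$.

Below, $\varphi$ is always $g$ plus a known convex quadratic, and $D_\varphi(x)=x-\nabla\varphi(x)$. The instruction $\mathsf{Call}(z,b)$ performs one outer iteration at centre $z$ with $b$ inner iterations. The latest answer of the solver is denoted by $\tilde p$.

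> **Algorithm 1.** Run $\mathsf{Solve}_J\big(g+\frac{\mu_J}2\|\cdot-x_0\|^2,\ x_0\big)$ and return the final centre.
>
> $\mathsf{Solve}_0(\varphi,y)$: repeat $\mathsf{Call}(D_\varphi(\tilde p),6)$ a total of 150 times.
>
> $\mathsf{Solve}_{j+1}(\varphi,y)$: put $S=\log_2(n_{j+1}/n_j)$, $\varphi_0=\varphi$ and $y_0=y$.
> - For $s=0,\dots,S-1$:
>   - $y_{s+1}=\mathsf{Accel}_j(\varphi_s,\ y_s,\ 4^s\mu_{j+1})$;
>   - $\varphi_{s+1}=\varphi_s+\frac32\,4^s\mu_{j+1}\|\cdot-y_{s+1}\|^2$.
> - Run $\mathsf{Solve}_j(\varphi_S,y_S)$.
>
> $\mathsf{Accel}_j(\varphi,y,\mu)$: put $\lambda=1/\mu_j$, $m=256\sqrt{\mu_j/\mu}$, $b=\lceil\log_2(3\lambda m^3)\rceil$ and $\tilde x_0=v_0=y$.
> - For $i=1,\dots,m$:
>   - $y_i=\frac{i-1}{i+1}\tilde x_{i-1}+\frac2{i+1}v_{i-1}$;
>   - $\mathsf{Call}(D_\varphi(y_i),b)$;
>   - run $\mathsf{Solve}_j\big(\varphi+\frac1{2\lambda}\|\cdot-y_i\|^2,\ y_i\big)$, and let $z_i$ be its final centre;
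>   - $\mathsf{Call}(z_i,b)$, and set $\tilde x_i=\tilde p$;
>   - $v_i=v_{i-1}-\frac{\lambda i}4\big(z_i-D_\varphi(\tilde x_i)\big)$.
> - $\mathsf{Call}(D_\varphi(\tilde x_m),b)$, and return $\tilde x_m$.

#### The lower bound

**Proposition 2.** *For every $(k,l)$-method, there is a problem with $g=0$ and $h$ Lipschitz, and a solver satisfying (4), on which the expected error is at least $2^{\nu(k,l)/71-9}LR^2/k^2$. The solver can be chosen to have properties 1–3 of Section 3.2, with $\gamma=1/2$ and $\kappa=1$.*

*Sketch of proof (complete proofs are in Section 6).* The routine $\mathsf{Solve}_j$ emulates a proximal step on $f$ of length $n_j^2$. Accelerating such steps yields a step of length $n_{j+1}^2$ after $O(n_{j+1}/n_j)$ of them. Between two of these steps, the solver needs $O(\log n_{j+1})$ iterations to catch up. This is affordable even when $n_{j+1}$ is exponential in $n_j$. Each scale loses a constant factor, and about $\nu$ scales are needed.

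The lower bound shows that a loss at each scale is unavoidable. After a long move of the centre, the solver may return no information for a while. We build a function in which two chains of subproblems can be solved fully in parallel only if one coordinate keeps moving fast. A method that cannot afford this movement needs $5/4$ times as long. The second chain multiplies the squared distance to the solution by only $3/2$. Since $(5/4)^2>3/2$, the problem becomes harder by a fixed factor, and the construction can be iterated.

**Remark 1 (Origin of the ingredients).** The routine $\mathsf{Accel}$ is a perturbed form of the accelerated hybrid proximal extragradient method of Monteiro and Svaiter [12]. The increasing regularization in $\mathsf{Solve}$ comes from Allen-Zhu [1] and from Lan, Ouyang and Zhang [9]. Nested acceleration with a constant loss per level is used by Kovalev and Borodich [8] for another purpose. Shifted maxima and random rotations are standard tools for lower bounds [5, 13, 19]. Our contributions are the recursion over exponentially separated scales under (4) and the two-chain construction.

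**Remark 2 (The output).** Algorithm 1 ends at its output centre with error level at most $2R$. A further $\lceil\log_2(2R/\eta)\rceil$ inner iterations give $P(\hat z)$ to within $\eta\le R$. The proof of Proposition 2 also applies if the error is measured at $\hat z$ itself.

### 4.2 Comments and Interpretation of the Results

#### Inner budgets that preserve the optimal rate

The quantity $\nu(k,l(k))$ is bounded exactly when $l(k)$ eventually dominates some fixed iterate of the logarithm. Theorem 1 therefore gives a necessary and sufficient condition.

**Corollary 1.** *We have $\mathcal E(k,l(k))=O(LR^2/k^2)$ if and only if there is a fixed $j$ such that $l(k)\ge\log_2^{(j)}k$ for all large $k$, where $\log_2^{(j)}$ is the $j$-fold logarithm.*

In particular, a bounded average number of inner iterations never gives the optimal rate, however these iterations are distributed.

#### The optimal cost

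The cost (3) can now be minimized over all methods.

**Corollary 2.** *Let $N=\sqrt{LR^2/\rho}\ge46$ and $\nu=\nu(N,\lceil C_{\rm out}/C_{\rm in}\rceil)$. The smallest budget for (3) that guarantees expected error $\rho$ lies between*
$$c_1(C_{\rm in}+C_{\rm out})\,N\,2^{\nu/142}\quad\text{and}\quad c_2(C_{\rm in}+C_{\rm out})\,N\,2^{10\nu},$$
*where $c_1,c_2>0$ are absolute constants.*

The schedule that attains the upper bound is neither constant nor increasing. Most calls use six inner iterations. They are interrupted by longer calls at each of the scales $n_j$.

#### Inexact gradients

In saddle-point and bilevel problems, it is the gradient that comes from a warm-started inner loop. The trade-off is the same.

**Corollary 3.** *Consider minimizing a convex function $\psi$ with an $L$-Lipschitz gradient and a minimizer within distance $R$ of $z_0$. Suppose that call $t$ returns $\nabla\psi(z_t)$ with error at most $Le_t$, where $e_t$ follows (4). Then the minimax value of $\psi(\hat z)-\min\psi$ satisfies both bounds of Theorem 1.*

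### 4.3 On the Usability of the Optimal Strategy

Algorithm 1 has fixed coefficients and a fixed schedule. It uses no function values, no stopping tests and no estimate of $R$. Its constants are large, and the lower bound becomes significant only for extremely large $k$. The results identify the order of the trade-off, and we do not claim a practical speed-up.

The lower bound concerns a black-box solver with a single state and the fixed proximal step $1/L$, in high dimension. It does not exclude better results for solvers whose internal structure can be used, as in [6, 15].

## 5 Conclusion and future work

We determined the trade-off between outer and warm-started inner iterations, up to absolute constants and the base of the exponential in $\nu$. The usual logarithmic overhead can be reduced to $2^{O(\log^*k)}$, and an overhead of this form is necessary.

The exact base remains open. It is also open whether the overhead disappears when a method may store several solver states and resume from any of them, or when it may vary the proximal step.

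## 6 Appendix

### Proof of Proposition 1

We take $L=1$. Since $\mu_0=1/16$ and $\mu_{j+1}\le\mu_j/4$, we have
$$L_j:=1+2\sum_{i=j}^J\mu_i\le\tfrac76.$$
Let $\mathcal C_j$ be the class of functions $\varphi$, equal to $g$ plus a known convex quadratic, that are $\mu_j$-strongly convex and have an $L_j$-Lipschitz gradient. Every $\varphi$ used below is convex with a $\frac76$-Lipschitz gradient, so $D_\varphi$ is nonexpansive.

Let $x_\varphi$ minimize $\varphi+h$, and put $z_\varphi=D_\varphi(x_\varphi)$. Then $P(z_\varphi)=x_\varphi$. Define the residual
$$W_\varphi(z)=z-D_\varphi(P(z))\ \in\ \partial(\varphi+h)(P(z)).$$

We use three standard facts. First, nonexpansiveness of $P$ and $D_\varphi$ gives
$$\|W_\varphi(z)\|\le2\|z-z_\varphi\|,\qquad \|z-z_\varphi\|\le\|W_\varphi(z)\|+\|P(z)-x_\varphi\|.\tag{5}$$
Second, if $\varphi$ is $\mu$-strongly convex, then
$$\|P(z)-x_\varphi\|\le\frac{\|W_\varphi(z)\|}\mu,\qquad (\varphi+h)(P(z))-\min(\varphi+h)\le\frac{\|W_\varphi(z)\|^2}{2\mu}.\tag{6}$$
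Third, if $\varphi'=\varphi+c\|\cdot-y\|^2$ with $c>0$, firm nonexpansiveness of proximity operators gives
$$\|y-x_{\varphi'}\|\le\|y-x_\varphi\|,\qquad \|x_{\varphi'}-x_\varphi\|\le\|y-x_\varphi\|.\tag{7}$$

In the last situation, $D_{\varphi'}(y)=D_\varphi(y)$. Hence every routine with arguments $(\varphi,y)$ is entered with current centre $D_\varphi(y)$. If $e$ is the error level at entry, we call
$$r=\|y-x_\varphi\|+e$$
the *entry radius*. We prove the following statement by induction on $j$.

**$(\mathrm S_j)$** *For $\varphi\in\mathcal C_j$, the routine $\mathsf{Solve}_j(\varphi,y)$ ends at a centre $z$ with $\|W_\varphi(z)\|\le\mu_jr/3$, and with error level at most $r$.*

**Lemma 1.** *$(\mathrm S_0)$ holds.*

*Proof.* For $\varphi\in\mathcal C_0$, the map $D_\varphi$ is $\frac{15}{16}$-Lipschitz. Let $\Delta$ be the distance from the current centre to $z_\varphi$, and let $e$ be the current error level. Initially $\Delta+e\le r$. Since $\|\tilde p-x_\varphi\|\le\Delta+e$, one call gives
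$$\Delta^+\le\tfrac{15}{16}(\Delta+e),\qquad e^+\le2^{-6}(e+\Delta+\Delta^+)\le\tfrac1{32}(\Delta+e).$$
After 150 calls, $\Delta+e\le(31/32)^{150}r\le r/96$. By (5), the residual is at most $r/48=\mu_0r/3$. ∎

**Lemma 2.** *Assume $(\mathrm S_j)$. Let $\varphi$ be $\mu$-strongly convex with an $(L_j-\mu_j)$-Lipschitz gradient, where $\mu_j/\mu\ge1$ is a power of four. Then $\mathsf{Accel}_j(\varphi,y,\mu)$ returns a point $y'$ and ends with an error level $e'$ such that*
$$\|y'-x_\varphi\|+e'\le r/32.$$

*Proof.* Put
$$\delta=\frac r{\lambda m^2},\qquad a_i=\frac{\lambda i}4,\qquad A_i=\frac{\lambda i(i+1)}8.$$
Then $A_i=A_{i-1}+a_i$, $a_i^2\le\lambda A_i/2$, and $A_iy_i=A_{i-1}\tilde x_{i-1}+a_iv_{i-1}$. For $i\ge1$, let $p_i=P(z_i)$ and $w_i=W_\varphi(z_i)$. With $\Phi=\varphi+h-\min(\varphi+h)$, define
$$E_0=\|y-x_\varphi\|^2,\qquad E_i=2A_i\Phi(p_i)+\|v_i-x_\varphi\|^2.$$

We show by induction that, after round $i$:

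- (a) $\sqrt{E_i}\le(1+i/m)r$;
- (b) the centre is within $mr$ of $z_\varphi$, and the error level is at most $r$;
- (c) if $i\ge1$, then $\|\tilde x_i-p_i\|\le\delta$ and $\|p_i-x_\varphi\|\le mr/(45i)$.

These statements hold for $i=0$. Consider a round $i\ge1$.

*Error levels.* By (a) and (c) for the previous round, $\|y_i-x_\varphi\|\le mr$. The first call therefore moves the centre by at most $2mr$. It ends with error level at most $2^{-b}\cdot3mr\le\delta$.

Put $\varphi'=\varphi+\frac1{2\lambda}\|\cdot-y_i\|^2$, which belongs to $\mathcal C_j$. The entry radius of $\mathsf{Solve}_j$ is at most $\|y_i-x_{\varphi'}\|+\delta$, and this is at most $2mr$ by (7). By $(\mathrm S_j)$, the second call also ends with error level at most $\delta$. Hence
$$\|\tilde x_i-p_i\|\le\delta,\qquad \|v_i-v_i'\|\le a_i\delta,\quad\text{where } v_i'=v_{i-1}-a_iw_i.\tag{8}$$

*The proximal inequality.* Let $\xi=\lambda W_{\varphi'}(z_i)=\lambda w_i+p_i-y_i$. By (6), $\|p_i-x_{\varphi'}\|\le\|\xi\|$. So $(\mathrm S_j)$ gives $3\|\xi\|\le\|y_i-p_i\|+\|\xi\|+\delta$, that is,
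$$\|\xi\|\le\tfrac12\big(\|y_i-p_i\|+\delta\big).\tag{9}$$
Expanding $\|\xi\|^2$, we obtain
$$2\lambda\langle w_i,y_i-p_i\rangle=\lambda^2\|w_i\|^2+\|y_i-p_i\|^2-\|\xi\|^2\ge\lambda^2\|w_i\|^2-\delta^2.\tag{10}$$

*The potential.* We use $w_i\in\partial\Phi(p_i)$, omitting the terms in $A_0=0$ when $i=1$:
$$\begin{aligned}
A_i\Phi(p_i)-A_{i-1}\Phi(p_{i-1})&\le\langle w_i,\ A_ip_i-A_{i-1}p_{i-1}-a_ix_\varphi\rangle\\
&=A_i\langle w_i,p_i-y_i\rangle+A_{i-1}\langle w_i,\tilde x_{i-1}-p_{i-1}\rangle+a_i\langle w_i,v_{i-1}-x_\varphi\rangle.
\end{aligned}$$
Twice the last term equals $\|v_{i-1}-x_\varphi\|^2-\|v_i'-x_\varphi\|^2+a_i^2\|w_i\|^2$. With (10), this gives
$$\begin{aligned}
2A_i\Phi(p_i)+\|v_i'-x_\varphi\|^2&\le E_{i-1}+A_i\Big(-\tfrac\lambda2\|w_i\|^2+2\delta\|w_i\|+\tfrac{\delta^2}\lambda\Big)\\
&\le E_{i-1}+3A_i\delta^2/\lambda\ \le\ E_{i-1}+i^2\delta^2.
\end{aligned}$$
By (8) and $\lambda\ge16$,
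$$\sqrt{E_i}\le\sqrt{E_{i-1}}+i\delta+a_i\delta\le\sqrt{E_{i-1}}+r/m.$$
This proves (a). Strong convexity then gives
$$\|p_i-x_\varphi\|^2\le\frac{E_i}{\mu A_i}\le\frac{32r^2}{\mu\lambda i^2}\le\Big(\frac{mr}{45i}\Big)^2,$$
which proves (c).

Now $\|y_i-p_i\|\le2mr$, so (9) yields $\lambda\|w_i\|\le4mr$. By (5), $\|z_i-z_\varphi\|\le mr/4+mr/45\le mr$. This proves (b) and completes the induction.

The final call moves the centre by at most $2mr$, so $e'\le\delta$. Therefore $\|\tilde x_m-x_\varphi\|+e'\le r/45+2\delta\le r/32$. ∎

**Lemma 3.** *For $j<J$, $(\mathrm S_j)$ implies $(\mathrm S_{j+1})$.*

*Proof.* Put $\mu=\mu_{j+1}$. The function $\varphi_s$ is $4^s\mu$-strongly convex. Its gradient is Lipschitz with constant at most $L_{j+1}+\mu_j=L_j-\mu_j$. So Lemma 2 applies at every stage, and $\varphi_S\in\mathcal C_j$.

By Lemma 2 and (7), the entry radius at stage $s$ is at most $32^{-s}r$, and
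$$\max\big\{\|y_{s+1}-x_{\varphi_{s+1}}\|,\ \|x_{\varphi_{s+1}}-x_{\varphi_s}\|\big\}\le32^{-s-1}r.$$
Let $z$ be the final centre and $p=P(z)$. By $(\mathrm S_j)$, the final error level is at most $r$. Using also $S\ge1$ and (6),
$$\|W_{\varphi_S}(z)\|\le\tfrac13\,4^S\mu\,32^{-S}r\le\frac{\mu r}{24},\qquad \|p-x_{\varphi_S}\|\le\tfrac13\,32^{-S}r.$$
Summing along $y_{s+1},x_{\varphi_{s+1}},\dots,x_{\varphi_S},p$ gives $\|p-y_{s+1}\|\le2\cdot32^{-s-1}r$. Finally,
$$W_\varphi(z)=W_{\varphi_S}(z)-\sum_{s<S}3\cdot4^s\mu\,(p-y_{s+1}),$$
so $\|W_\varphi(z)\|\le\big(\frac1{24}+\frac3{14}\big)\mu r\le\mu r/3$. ∎

**Accuracy.** Let $\varphi=g+\frac{\mu_J}2\|\cdot-x_0\|^2$, which belongs to $\mathcal C_J$. By (7), $\|x_0-x_\varphi\|\le R$, so the entry radius is at most $2R$. By $(\mathrm S_J)$ and (6),
$$f(P(\hat z))\le\min(\varphi+h)+\tfrac29\mu_JR^2\le f^*+\big(\tfrac12+\tfrac29\big)\frac{R^2}{n^2}.\tag{11}$$

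**Cost.** Each routine evaluates $\nabla g$ at most as often as it calls the solver. Let $K_j$ and $I_j$ be the numbers of outer and inner iterations of $\mathsf{Solve}_j$, and put $c_j=\max\{K_j,I_j/l\}/n_j$. Then $c_0\le225$.

In $\mathsf{Solve}_{j+1}$, the values of $m$ sum to $512(2^S-1)$. So this routine runs $\mathsf{Solve}_j$ at most $512\,n_{j+1}/n_j$ times, and makes at most $3\cdot512\,n_{j+1}/n_j$ other calls. Each of those calls uses
$$b\le24+3\log_2n_{j+1}\le9\,l\,n_j$$
inner iterations. Hence $c_{j+1}\le512(c_j+27)$, and by induction $c_J\le2^{10(J+1)}$.

Since $2^{4l}\ge\operatorname{tow}(\log^*l)$, we have $n_j\ge\min\{n,\operatorname{tow}(\log^*l+j-1)\}$ for $1\le j\le J$. Thus $J\le\nu(n,l)+1$, which proves the proposition. ∎

### Proof of Proposition 2

We first build functions that are hard for sequences of points obeying a speed limit. We then show that a suitable solver imposes this limit on every method.

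#### Trajectories and hard functions

Fix an integer $Q\ge2$. Let $F$ be a finite convex function on a Euclidean space with fixed coordinates. A *trajectory* for $F$ is a family of points $(p_t)$, indexed by a finite set of integers, with the following properties.

- **(T1)** For each $t$, there are $\theta\in[0,1]$ and $\zeta\in\partial F(p_t)$ such that $p_t$ and $-\theta\zeta$ agree on every coordinate that is zero in all earlier points.
- **(T2)** $\|p_t-p_{t'}\|\le Q^{|t-t'|}$ for all $t,t'$.

The trajectory *opens* at the first $t$ with $p_t\ne0$.

Let $T\ge1$ be an integer, and let $H,V\ge1$. We call $F$ *$(T,H,V)$-hard* if the following conditions hold.

- **(H1)** $F(0)=0$, and some $v$ with $\|v\|^2\le V$ satisfies $F(\tau v)\le-\tau$ for all $\tau\ge0$.
- **(H2)** If a trajectory has $F(p_t)<-H$, then it opened at or before time $t-T$.

The function $F_0(x)=x$ on $\mathbb R$ is $(1,1,1)$-hard, because (T1) forces $p_t\ge-1$ at the opening time.

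**Lemma 4 (Chains).** *Let $F$ be $(T,H,V)$-hard. Let $\Psi$ be a maximum of finitely many finite convex functions, which include the terms*
$$\Lambda+c^2\big(F(u_i/c)-iH\big),\qquad i=0,\dots,a-1.$$
*Here $c\ge1$, the $u_i$ are disjoint blocks of coordinates that occur in no other term, and $\Lambda$ is linear in the remaining coordinates. Given a trajectory for $\Psi$, say that a block opens when it is first nonzero. Then:*

1. *the values of $u_i/c$ form a trajectory for $F$;*
2. *when block $i$ opens, $\Psi<\Lambda-c^2iH$;*
3. *if block $i\ge1$ opens at time $t$, then block $i-1$ opened at or before time $t-T$.*

*Proof.* By the subdifferential formula for a maximum, the $u_i$-component of a subgradient of $\Psi$ has the form $\theta'c\,\zeta$, with $\theta'\in[0,1]$ and $\zeta\in\partial F(u_i/c)$. This component is zero unless term $i$ attains the maximum. Hence (T1) passes to $u_i/c$. So does (T2), since $c\ge1$. This proves 1.

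When block $i$ opens, (T1) applies to all its coordinates. Thus term $i$ attains the maximum, and $u_i/c=-\theta\zeta\ne0$ for some $\theta>0$ and $\zeta\in\partial F(u_i/c)$. Convexity gives
$$F(u_i/c)\le F(0)+\langle\zeta,u_i/c\rangle=-\theta\|\zeta\|^2<0,$$
which proves 2. Term $i-1$ is at most $\Psi$ at that time, so $F(u_{i-1}/c)<-H$. Now (H2) gives 3. ∎

The next lemma is the main step.

**Lemma 5 (Amplification).** *Let $F$ be $(T,H,V)$-hard and $G$-Lipschitz, with $G\ge1$. There is a $3G$-Lipschitz, $(T',H',V')$-hard function $F'$ with*
$$\frac{T'^2}{H'V'}\ge1.02\,\frac{T^2}{HV},\qquad T'\le Q^{410T},\qquad H'\ge9H.$$

*Proof.* Put $\eta=Q^{-200T}$, $Y=\eta^{-2}$, $b=404Y$ and $a=2b$. The variables of $F'$ are a scalar $x$, the *flat* blocks $u_0,\dots,u_{a-1}$, and the *rising* blocks $u'_0,\dots,u'_{b-1}$. Define
$$F'=\max\Big\{-\eta x,\ \ \max_{i<a}\big[F(u_i)-iH\big],\ \ \eta x+4\max_{i<b}\big[F(u'_i/2)-iH\big]\Big\},\tag{12}$$
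and set
$$T'=200(5Y-1)T,\qquad H'=808\,YH,\qquad V'=1213\,YV.$$

The Lipschitz constant of $F'$ is at most $\eta+2G\le3G$. We have $T'\le1000\,TQ^{400T}\le Q^{410T}$. We also have $T'\ge999.9\,YT$, and $999.9^2>1.02\cdot808\cdot1213$. This gives the stated inequalities.

*Condition (H1).* Clearly $F'(0)=0$. Let $v'$ have $x=1/\eta$ and every block equal to $v$. Then
$$F'(\tau v')\le\max\{-\tau,\ -\tau,\ \tau-2\tau\}=-\tau,\qquad \|v'\|^2\le Y+1212\,YV\le V'.$$

*Condition (H2).* Consider a trajectory that opens at time $t_0$. It cannot have $F'<-H'=-aH$ before the last flat block opens. So suppose that this block opens at time $t_1$. It suffices to prove $t_1\ge t_0+T'$. From now on we consider only times $t\le t_1$.

By Lemma 4, the blocks of each chain open in order, at least $T$ apart. Let $\alpha_t$ and $\beta_t$ be the numbers of flat and rising blocks opened up to and including time $t$. Let $\sigma_t$ be the value of $\eta x/H$ at $p_t$, and put $\Psi_t=F'(p_t)/H$. Then
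$$\Psi_t\ge-\sigma_t,\qquad \Psi_t\ge-\alpha_t,\qquad \Psi_t\ge\sigma_t-4\beta_t\ \ \text{if }\beta_t<b.$$
The last two bounds come from the first unopened block of each chain. At $t=t_1$, the second bound comes instead from (H2), applied to the flat block that has just opened.

By Lemma 4, $\Psi_t<1-\alpha_t$ when a flat block opens, and $\Psi_t<\sigma_t-4\beta_t+4$ when a rising block opens. Consequently,
$$\sigma_t>\alpha_t-1\qquad\text{at a flat opening},\tag{13}$$
$$4\beta_t-\alpha_t>\sigma_t-1\qquad\text{at a flat opening with }\beta_t<b,\tag{14}$$
$$4\beta_t-\alpha_t<\sigma_t+4\qquad\text{at a rising opening}.\tag{15}$$
If $\beta_{t_1}<b$, then (13) and (14) give $4\beta_{t_1}>2a-2=4b-2$, which is impossible for an integer $\beta_{t_1}<b$. So all blocks of both chains open by time $t_1$.

Divide time, starting at $t_0$, into half-open windows of length $200T$. By (T2) and the choice of $\eta$, any two values of $\sigma_t$ in a window differ by at most $1$. Suppose that a window contains $n_{\rm f}$ flat openings and $n_{\rm r}$ rising openings. We claim that
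$$\tfrac34n_{\rm f}+n_{\rm r}\le202.\tag{16}$$

If $n_{\rm f}=0$, then $n_{\rm r}\le200$ and the claim holds. Otherwise, let $t$ be the first flat opening in the window. Write $n_{\rm r}=r_1+r_2$, where $r_1$ counts the rising openings at or before $t$.

The $r_1$ rising openings are at least $T$ apart, and so are the $n_{\rm f}$ flat openings from $t$ onward. All of them fit in the window, so
$$r_1+n_{\rm f}\le201.$$
If $r_2>0$, then $\beta_t<b$. Apply (14) at $t$, and (15) at the last rising opening $t'$ of the window. Subtracting gives
$$4r_2-(\alpha_{t'}-\alpha_t)<\sigma_{t'}-\sigma_t+5\le6.$$
Since $\alpha_{t'}-\alpha_t\le n_{\rm f}-1$, we get $4r_2\le n_{\rm f}+4$. This also holds when $r_2=0$. Therefore $\frac34n_{\rm f}+r_1+r_2\le n_{\rm f}+r_1+1\le202$, which proves (16).

The left side of (16), summed over all windows, equals $\frac34a+b=1010Y$. So at least $5Y$ windows meet $[t_0,t_1]$, and $t_1-t_0\ge200(5Y-1)T=T'$. ∎

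#### The number of scales

Put
$$J=\max\Big\{0,\Big\lfloor\frac{\nu(k,l)-5}2\Big\rfloor\Big\},\qquad G=3^J,\qquad Q=2^{l+1}G.$$
Apply Lemma 5 to $F_0$ a total of $J$ times. We obtain a $G$-Lipschitz, $(T,H,V)$-hard function $F$ with
$$T^2\ge1.02^JHV,\qquad H\ge G^2.\tag{17}$$

We check that $T\le k$. This is clear if $J=0$. Otherwise, let $T_j$ be the time parameter after $j$ applications, and put $X_j=820\,T_j\log_2Q$. Then
$$X_{j+1}\le X_j\,2^{X_j/2}\le2^{X_j},\qquad X_0\le3280\max\{l,J\}.$$
For $y\ge1$, we have $\log^*(3280y)\le\log^*y+4$. Using also $\log^*J\le J$, we get
$$\log^*T\le J+\log^*X_0\le\log^*l+2J+4<\log^*k.$$
Hence $T\le k$.

#### The problem and the solver

Let $q=\lfloor2k/T\rfloor+2$, so that $(q-1)T>2k$ and $qT\le4k$. Define
$$h_0(u_0,\dots,u_{q-1})=\max\Big\{-2qH,\ \max_{i<q}\big[F(u_i)-iH\big]\Big\},$$
and let $d_0$ be its number of variables. By (H1), its minimum $-2qH$ is attained at $2qH(v,\dots,v)$. After rescaling space and function values, we may assume that
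$$L=1,\qquad R=2qH\sqrt{qV}.$$

Let $U$ be a uniformly random $d\times d_0$ matrix with orthonormal columns, where $d$ will be large. Take $x_0=0$, $g=0$ and $h(x)=h_0(U^\top x)$. Let $P_0$ be the proximity operator of $h_0$, and put $\Gamma=\mathrm{id}-P_0$. Then $\Gamma$ is nonexpansive, $\|\Gamma(x)\|\le G$ for all $x$, and
$$P(z)=z-U\,\Gamma(U^\top z).$$

Choose $\varepsilon$ with $\varepsilon\sqrt{d_0}=\min\{2^{-kl}R,\ 1/2\}$. Let $[x]$ denote $x$ with all coordinates of absolute value at most $\varepsilon$ set to zero. At centre $z$ and error level $e$, the solver answers
$$\tilde p=\begin{cases}
z,&e\ge G,\\
z-U\,\Gamma([U^\top z]),&\varepsilon\sqrt{d_0}\le e<G,\\
P(z),&e<\varepsilon\sqrt{d_0}.
\end{cases}$$
Each answer satisfies (4). The third case never occurs within the budget, since $e_t\ge2^{-kl}R$.

This solver has properties 1–3 of Section 3.2. Take the pairs $(z,e)$ as states, with distance $\|z-z'\|+|e-e'|$ and targets $\omega^*(z)=(z,0)$. One iteration at $z$ maps $(z',e)$ to $\big(z,(e+\|z-z'\|)/2\big)$.

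Call an index $t\in\{0,\dots,k\}$ *live* if $e_t<G$. Answers at the other indices carry no information. Define a clock by $\tau_t=\sum_{s=1}^t\lceil l_s/l\rceil$. It is strictly increasing, and $0\le\tau_t\le2k$. If $t<t'$ and $t'$ is live, unrolling (4) gives
$$\|z_{t'}-z_t\|\le2^{l_{t+1}+\dots+l_{t'}}\,e_{t'}\le G\,2^{l(\tau_{t'}-\tau_t)}.\tag{18}$$
In particular, since $z_0=0$, every live centre has norm at most $Z:=G\,2^{2kl}$.

#### The ideal run

Consider a second run of the method, with the same $U$, the same random seed and the same budget. In this *ideal run* we maintain a set of *discovered* coordinates, initially empty.

At a live index $t$, let $\bar x_t$ be $[U^\top z_t]$ with all undiscovered coordinates set to zero. The answer is $z_t-U\Gamma(\bar x_t)$, and the support of $\Gamma(\bar x_t)$ becomes discovered. At the other indices the answer is $z_t$.

Let $p_t=P_0(\bar x_t)$, so that $\Gamma(\bar x_t)=\bar x_t-p_t\in\partial h_0(p_t)$. By induction, a coordinate that is zero in all earlier points $p_s$ is still undiscovered. On such a coordinate, $\bar x_t$ is zero and $p_t$ agrees with $-\Gamma(\bar x_t)$. This is (T1). Moreover, for live $t<t'$, (18) gives
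$$\|p_{t'}-p_t\|\le\|\bar x_{t'}-\bar x_t\|\le G\,2^{l(\tau_{t'}-\tau_t)}+1\le Q^{\tau_{t'}-\tau_t},$$
provided that the following event holds:

> $\mathcal A$: at every live index of the ideal run, all undiscovered coordinates of $U^\top z_t$ have absolute value at most $\varepsilon$.

Indeed, on $\mathcal A$ we have $\bar x_t=[U^\top z_t]$, which is within $1/2$ of $U^\top z_t$. On this event, the real and ideal runs coincide, and the points $p_t$, indexed by $\tau_t$, form a trajectory for $h_0$. By Lemma 4, its last block cannot open before time $(q-1)T>2k$. So on $\mathcal A$ the last block is never discovered.

We now bound the probability of $\mathcal A$. In the ideal run, the set of newly discovered coordinates is determined before their columns are inspected. Conditionally on the seed and on the columns discovered so far, the remaining columns therefore form a uniform orthonormal frame in the orthogonal complement.

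Hence, at a live index, each undiscovered coordinate of $U^\top z_t$ has conditional second moment at most $Z^2/(d-d_0)$. Markov's inequality and a union bound give
$$\Pr(\mathcal A^c)\le\frac{(k+1)\,d_0\,Z^2}{\varepsilon^2(d-d_0)}\le\frac14$$
for $d$ large enough.

#### The final error

Let $\hat z$ be the output of the ideal run, and let $u$ be the last block of $U^\top\hat z$. Whenever that block is entirely undiscovered, the conditional law of $u$ is symmetric. By convexity, $\max\{F(u),F(-u)\}\ge F(0)=0$. So the event that the block is undiscovered and $F(u)<0$ has probability at most $1/2$.

With probability at least $1/4$, therefore, $\mathcal A$ holds and $F(u)\ge0$. In that case $\hat z$ is also the real output, and $h(\hat z)\ge-(q-1)H$. Since $h$ is $G$-Lipschitz and $H\ge G^2$,
$$h(P(\hat z))\ge h(\hat z)-G^2\ge-qH=\min h+qH.$$
By (17) and $qT\le4k$, the expected error is at least
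$$\frac{qH}4=\frac{R^2}{16q^2HV}\ge\frac{1.02^JR^2}{256\,k^2}.$$
The same bound then holds for some fixed $U$. Finally, $J\ge\nu(k,l)/2-3$ and $\sqrt{1.02}>2^{1/71}$, so $1.02^J/256\ge2^{\nu(k,l)/71-9}$. ∎

### Proof of Theorem 1

The lower bound is Proposition 2. For the upper bound, put $\bar n=2^{-10\nu-20}k$.

If $\bar n\ge4$, let $n$ be the largest power of two not exceeding $\bar n$. Since $\nu(n,l)\le\nu$, Proposition 1 gives a $(k,l)$-method with error at most $4LR^2/\bar n^2$.

If $\bar n<4$, return $z_0$. One exact proximal-gradient step has error at most $LR^2/2$ [4], and this is at most $8LR^2/\bar n^2$.

In both cases the error is at most $2^{20\nu+43}LR^2/k^2$. ∎

### Proof of Corollary 2

Put $l=\lceil C_{\rm out}/C_{\rm in}\rceil$. For the upper bound, apply Proposition 1 with the least power of two $n\ge N$. It suffices to note that
$$n\le2N,\qquad \nu(n,l)\le\nu(N,l)+1,\qquad C_{\rm out}+lC_{\rm in}\le2(C_{\rm in}+C_{\rm out}).$$

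For the lower bound, a method of cost at most $C$ is a $(k,l)$-method with
$$k=\max\big\{1,\ \lceil2C/(C_{\rm in}+C_{\rm out})\rceil\big\}.$$
If its error is at most $\rho$, Proposition 2 gives $k\ge2^{\nu(k,l)/142}N/23$. In particular $k\ge2$, so $C\ge k(C_{\rm in}+C_{\rm out})/4$. Also $N\le23k$, so $\nu(k,l)\ge\nu(N,l)-4$. The claim follows. ∎

### Proof of Corollary 3

Take $L=1$. The convex functions with a 1-Lipschitz gradient are exactly the Moreau envelopes of proper closed convex functions $h$ [3, Theorem 18.15]. For such a pair,
$$\nabla\psi(z)=z-P(z),\qquad \psi(z)=h(P(z))+\tfrac12\|z-P(z)\|^2,$$
and $\psi$ and $h$ have the same minimizers and the same minimum. The gradient oracle is therefore the oracle (4) for problem (1) with $g=0$.

The lower bound follows from $\psi(\hat z)\ge h(P(\hat z))$.

For the upper bound, take $\varphi=\frac{\mu_J}2\|\cdot-x_0\|^2$, as in Algorithm 1. Then
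$$\hat z-P(\hat z)=W_\varphi(\hat z)-\mu_J\big(P(\hat z)-x_0\big).$$
By $(\mathrm S_J)$, (6) and (7), this vector has norm at most $\frac73\mu_JR$. Since $\mu_J\le1/16$, the term $\frac12\|\hat z-P(\hat z)\|^2$ adds at most $\frac14R^2/n^2$ to (11), and the total remains below $R^2/n^2$. The proof of Theorem 1 now applies, using $\psi(z_0)-\min\psi\le R^2/2$ when $\bar n<4$. ∎
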